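# Minimax Rates for Conditional Distributional Treatment Effects and the Algebraic Degree of a Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional distributional treatment effect (CoDiTE) is the distance between the two conditional outcome laws, viewed as a function of the covariates. We show how the choice of distance determines how well it can be learnt. Assume unconfoundedness, strict overlap, an arbitrary covariate distribution on $[0,1]^d$, $\beta$-smooth outcome laws and a $\gamma$-smooth CoDiTE, with $\gamma\ge\beta$. For an integral probability metric whose unit ball is a polytope with $r$ facets, the minimax error is $n^{-\kappa_r}$ up to logarithms, where $1/\kappa_r=2+(1-1/r)d/\beta+d/(r\gamma)$, provided that $d/\beta-d/\gamma\le2r$. This covers the Kolmogorov, 1-Wasserstein and total variation distances for categorical outcomes. Maximum mean discrepancies (MMDs) follow the same formula with $r=2$. The Kolmogorov and 1-Wasserstein distances on an interval have $r=\infty$, so that even a constant effect does not improve the exponent. Under the same proviso, the formula gives the best remainder exponent in a sup-norm oracle inequality for every finite-dimensional metric, with $r$ defined by a moment problem. Finally, when $\beta\ge d/4$, an MMD allows candidate effects to be compared in mean squared error at a polynomially faster rate than the outcome laws can be estimated. No non-Hilbertian integral probability metric does.

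## 1. Introduction

A treatment can change the spread or shape of an outcome without changing its mean, and it can do so differently for different people. To describe such effects, Park, Shalit, Schölkopf and Muandet (2021) defined the CoDiTE associated with a distance $D$ between probability measures,
$$U(x)=D\big(P_{Y_0|X=x},P_{Y_1|X=x}\big).$$
They left $D$ to the analyst, studied a plug-in estimator for the MMD, and anticipated that much of the methodology for the conditional average treatment effect (CATE) would carry over.

Much of that methodology rests on one fact: a simple CATE can be learnt faster than the two regression functions that define it (Kennedy et al., 2024). For a distance this is much less clear. The size of an effect can be constant while its direction varies rapidly with $x$.

The following example shows what decides the matter. Take three ordered outcome categories, and let $v_1(x),v_2(x)$ be the differences of the two conditional distribution functions. If the Kolmogorov CoDiTE is a constant $t$, then
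$$\big(t^2-v_1(x)^2\big)\big(t^2-v_2(x)^2\big)=0\quad\text{for all }x.$$
Local U-statistics of order four can check this identity on average, even at resolutions where $v_1$ and $v_2$ cannot be estimated. Order three is not enough, because no cubic curve contains the boundary of a square. We turn this observation into matching upper and lower bounds, and obtain an infinite hierarchy of minimax rates.

### 1.1 Problem Set-Up: Potential Outcomes and Smoothness

We observe $n$ independent copies of $(X,Z,Y)$, with covariates $X\in[0,1]^d$, treatment $Z\in\{0,1\}$ and outcome $Y=Y_Z$. We assume:

- **unconfoundedness:** $Z$ is independent of $(Y_0,Y_1)$ given $X$;
- **strict overlap:** $\eta\le e(X)=P(Z=1\mid X)\le1-\eta$, for a fixed $\eta\in(0,1/3]$.

The distance is an integral probability metric (IPM; Müller, 1997),
$$D(P,P')=\sup_{f\in\mathcal F}\Big|\int f\,dP-\int f\,dP'\Big|.$$
The class $\mathcal F$ is countable and uniformly bounded. We scale it so that $D\le1$, and exclude $D\equiv0$.

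Let $C^\beta(L)$ consist of the functions on $[0,1]^d$ whose derivatives of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant $L$. The model $\mathcal P_\beta$ consists of all laws as above whose conditional distributions have versions satisfying
$$x\mapsto\mathbb E[f(Y_z)\mid X=x]\in C^\beta(L)\qquad(f\in\mathcal F,\ z=0,1).$$
Nothing else is assumed about $e$ or $P_X$.

For $\gamma\ge\beta$, let $\mathcal U_\gamma$ be the set of $[0,1]$-valued members of $C^\gamma(L)$, and let $\mathcal U_\infty$ be the constants in $[0,1]$. The submodel $\mathcal P_{\beta,\gamma}$ requires $U$ to agree $P_X$-almost everywhere with a member of $\mathcal U_\gamma$.

The loss is the one proposed by Park et al., the precision of estimating heterogeneous distributional effects (PEHDE), $\psi(\hat U)=\|\hat U-U\|_2^2$. Norms of functions are taken under $P_X$. The *minimax exponent* is $\kappa$ if
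$$\inf_{\hat U}\sup_{\mathcal P_{\beta,\gamma}}\mathbb E\,\psi(\hat U)=n^{-2\kappa+o(1)}.$$
For $1\le r\le\infty$, define $\kappa_r$ by
$$\frac1{\kappa_r}=2+\Big(1-\frac1r\Big)\frac d\beta+\frac1r\,\frac d\gamma.\tag{1}$$
Thus $\kappa_1=\gamma/(2\gamma+d)$ is the exponent for direct noisy observations of $U$, and $\kappa_\infty=\beta/(2\beta+d)$ is the plug-in exponent. All bounds are for sufficiently large $n$. Constants $c,C>0$ may depend on $D$, $r$ and the parameters of the model.

### 1.2 Related Work & Summary of Contributions

Minimax rates for a CATE that is smoother than its nuisance functions were obtained by Gao and Han (2020), Kennedy et al. (2024), Liu and Neykov (2026) and Hou and Li (2026). Variance estimation with a rough mean is a related quadratic problem (Shen et al., 2020; Aronow and Lopatto, 2026; Dobriban et al., 2026). For distributional effects, Kallus and Oprescu (2023), Anancharoenkij and Ponnoprat (2026) and Jain and Luedtke (2026) develop debiased estimators and tests. Kunkel et al. (2026) study minimax estimation of the conditional law itself. As far as we know, this literature does not determine how the rate depends on $D$.

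The closest result mathematically is due to Lepski, Nemirovski and Spokoiny (1999). They estimate the $L_r$ norm of a scalar signal in white noise, and find the exponent $\beta/(2\beta+1-1/r)$ for even integers $r$. This is (1) with $d=1$ and $\gamma=\infty$. For other $r$, only logarithmic gains over plugging in are possible. In our problem $r$ has to be found from the geometry of $D$, and non-smooth distances such as total variation do allow polynomial gains.

We borrow several tools:

- moment matching, from that paper, Cai and Low (2011) and Wu and Yang (2020);
- covariate distributions with gaps, from Shen et al. (2020) and Kennedy et al. (2024);
- estimation by pairwise tests, which goes back to Le Cam (see Birgé, 2006);
- barycentric spanners (Awerbuch and Kleinberg, 2008).

Casalaina-Martin et al. (2017) used polynomials vanishing on level sets to bound the number of observations needed to elicit a statistic.

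**Summary of Contributions.** We attach two numbers to a distance, its order and its algebraic degree, and show that they agree for polytope norms and for MMDs (Section 3). We prove that they govern the rate through (1) (Section 4). For these distances and $\beta\le1$, we also determine exactly when knowing the propensity score improves the exponent. We then show that validation in PEHDE separates MMDs from all non-Hilbertian IPMs (Section 5). Section 6 lists the rates for standard distances. Proofs are in the appendices.

## 2. Preliminaries

### 2.1 Distances as Norms

For a signed measure $v$, put $N(v)=\sup_{f\in\mathcal F}|\int f\,dv|$. Then $U(x)=N(\delta(x))$, where $\delta(x)=P_{Y_1|X=x}-P_{Y_0|X=x}$. Let $\mathbb V$ be the normed space of finitely supported signed measures of total mass zero, modulo those with $N(v)=0$.

We call $D$ *finite-dimensional* if $\mathcal F$ spans a finite-dimensional space. This always holds for categorical outcomes. If $\phi$ lists a basis of the span modulo constants, then $v\mapsto\int\phi\,dv$ identifies $\mathbb V$ with a Euclidean space. For an MMD (Gretton et al., 2012), $\phi$ denotes the bounded feature map into a separable Hilbert space. In both cases we identify $\delta(x)$ with its image under $\phi$, and write $|\cdot|$ for the Hilbert norm.

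We call $D$ *Hilbertian* if $N$ comes from an inner product on $\mathbb V$. Equivalently, $D$ agrees with an MMD on finitely supported laws.

We call $D$ *root-$n$* if
$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^m\epsilon_ic_if(y_i)\Big|^2\le Cm$$
for independent random signs $\epsilon_i$, all points $y_i$ and all $|c_i|\le1$. Finite-dimensional IPMs and MMDs are root-$n$. So is the Kolmogorov distance, by sorting the $y_i$ and applying Doob's inequality. So is the 1-Wasserstein distance on $[0,1]$, because its test functions can be written as $f(y)=\int_0^1f'(t)\mathbf 1\{y>t\}\,dt$ with $|f'|\le1$.

### 2.2 Polynomials and U-Kernels

A polynomial $Q$ of degree at most $r$ has a unique symmetric multi-affine form $Q[v_1,\dots,v_r]$ with $Q[v,\dots,v]=Q(v)$. This form is a U-kernel: for independent bounded $V_j$,
$$\mathbb E\,Q[V_1,\dots,V_r]=Q[\mathbb EV_1,\dots,\mathbb EV_r].$$
We measure the size of $Q$ near $v$ at scale $\sigma$ by $\|Q\|_{v,\sigma}=\sum_{j=0}^r\sigma^j\|\nabla^jQ(v)\|/j!$, using operator norms. If $|v_j-v|\le\vartheta\sigma$ for all $j$, with $\vartheta\le1$, Taylor expansion gives
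$$\big|Q[v_1,\dots,v_r]\big|\le\|Q\|_{v,\sigma},\qquad\big|Q[v_1,\dots,v_r]-Q(v)\big|\le\vartheta\|Q\|_{v,\sigma}.\tag{2}$$
It also gives $\|Q\|_{v',\sigma}\le\|Q\|_{v,\sigma+|v-v'|}$.

## 3. The Order and Degree of a Distance

Finitely supported random elements $A,B$ of $\mathbb V$ *match to order $r$* if $\mathbb EA^{\otimes j}=\mathbb EB^{\otimes j}$ for all $j\le r$.

**Definition 3.1.** The *order* $\operatorname{ord}(D)$ is the least $r$ for which there is a constant $C$ with the following property. Whenever $A$ and $B$ match to order $r$, and $s,t,w\ge0$ satisfy $|N(A)-s|\le w$ and $|N(B)-t|\le w$ almost surely, we have $|s-t|\le Cw$. If there is no such $r$, the order is infinite.

In words, the order is the number of moments needed to locate the radius of a thin shell.

**Definition 3.2.** For a non-zero finite-dimensional subspace $W\subseteq\mathbb V$, let $\deg(W)$ be the least degree of a non-zero polynomial on $W$ that vanishes on $\{v\in W:N(v)=1\}$, or $\infty$ if there is none. The *degree* $\deg(D)$ is the supremum of $\deg(W)$ over $W$.

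**Theorem 3.3.** *For every IPM $D$, the following hold.*

1. *$2\le\deg(D)\le\operatorname{ord}(D)$.*
2. *Let $P(z,v)$ be a real polynomial of total degree $r$ that is monic of degree $r$ in $z$. Suppose that for each $v$, the number $N(v)$ is a root of $P(\cdot,v)$ and no root has larger real part. Then $\operatorname{ord}(D)\le r$.*
3. *If the unit ball of $N$ is a polytope with $r$ facets, then $\deg(D)=\operatorname{ord}(D)=r$.*
4. *$\deg(D)=2$ if and only if $D$ is Hilbertian, and then $\operatorname{ord}(D)=2$.*

We use these numbers to answer two questions.

**Q1.** How much does a simple CoDiTE help estimation? (Section 4)

**Q2.** Can competing estimates be compared in PEHDE without learning the outcome laws? (Section 5)

## 4. Minimax Rates for the CoDiTE

### 4.1 Estimation and an Oracle Inequality

The estimator selects from a finite set $\mathcal U$ of $[0,1]$-valued candidates, given a target accuracy $\rho$. Candidates meet in pairwise contests on the regions where they disagree. A small group of nearby units casts a vote by evaluating the U-kernel of a polynomial that separates the two proposed shells. Each vote is weak, but many groups vote.

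> **Algorithm 1. Selection by contests**
>
> **Input:** the data, $\mathcal U$, and $\tilde\rho=\rho(\log n)^{r+1}$.
>
> 1. For each ordered pair $u,u'\in\mathcal U$ and all powers of two $\varepsilon,\tau$ with $\tilde\rho\le\varepsilon\le\tau\le1$, let
> $$S=\{x:\ \varepsilon\le u'(x)-u(x)<2\varepsilon,\ \ \tau/2<u'(x)\le\tau\}.$$
> Let $n_S$ be the number of units in $S$. Hold a contest if $n_S\varepsilon^2\ge n\tilde\rho^2$.
> 2. Partition $[0,1]^d$ into $K_\varepsilon\asymp\varepsilon^{-d/\beta}$ cubic cells. Within each cell, divide the units lying in $S$, in index order, into groups of size $g=\lfloor\min\{n_S/(2K_\varepsilon),\varepsilon^{-2}\log n\}\rfloor$. Ignore leftovers.
> 3. Each group casts the vote $T\in[-1,1]$ of Lemma A.3. If the votes have a positive sum, $u$ loses. Otherwise $u'$ loses.
> 4. The score of a candidate is the largest $\varepsilon$ among the contests it lost, or zero if it lost none. Return a candidate $\hat U$ of least score.

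**Theorem 4.1.** *Let $D$ be finite-dimensional or an MMD, with $\operatorname{ord}(D)=r<\infty$. Let $\rho\in(0,1]$, $K=\rho^{-d/\beta}$ and $J\ge\max\{1,\log|\mathcal U|\}$. Suppose that*
$$K\le n,\qquad n\rho^2\ge\max\{J,\ K^{1-1/r}J^{1/r}\}.\tag{3}$$
*Then, uniformly over $\mathcal P_\beta$,*
$$\mathbb E\,\psi(\hat U)\le C\min_{u\in\mathcal U}\|U-u\|_\infty^2+C\rho^2(\log n)^C.$$

The effective number of parameters is $K^{1-1/r}J^{1/r}$. It is a weighted geometric mean of the complexity $K$ of the outcome laws and the complexity $J$ of the effect. The algorithm estimates neither $e$ nor the covariate density.

For distances of infinite order, we use a plug-in estimator.

**Lemma 4.2.** *If $D$ is root-$n$, some estimator satisfies $\mathbb E\,\psi(\hat U)\le Cn^{-2\kappa_\infty}\log n$ uniformly over $\mathcal P_\beta$.*

### 4.2 Lower Bounds

**Theorem 4.3.** *Let $D$ be any IPM, let $r\ge2$ be an integer and let $\beta\le\gamma\le\infty$.*

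1. *If $\deg(D)\ge r$, every estimator has $\sup_{\mathcal P_{\beta,\gamma}}\mathbb E\,\psi(\hat U)\ge cn^{-2\kappa_r}$.*
2. *Suppose that $\operatorname{ord}(D)\ge r$, and that for a fixed $C_0$ a sequence of estimators satisfies*
$$\mathbb E\,\psi(\hat U)\le C_0\inf_{u\in\mathcal U_\gamma}\|U-u\|_\infty^2+t_n\quad\text{throughout }\mathcal P_\beta.\tag{4}$$
*Then $t_n\ge cn^{-2\kappa_r}$, where $c$ may depend on $C_0$.*

*Both statements hold even if $e\equiv1/2$ and the estimator is told $P_X$.*

Combining the bounds gives the main result.

**Theorem 4.4.** *Let $r=\operatorname{ord}(D)$ and $\beta\le\gamma\le\infty$. Suppose that one of the following holds:*

- *$r<\infty$, $D$ is finite-dimensional or an MMD, and $d/\beta-d/\gamma\le2r$;*
- *$r=\infty$ and $D$ is root-$n$.*

*Then $\kappa_r$ is the supremum of those $\kappa$ for which (4) is attainable with some $C_0$ and $t_n=O(n^{-2\kappa})$. If also $\deg(D)=r$, the minimax exponent over $\mathcal P_{\beta,\gamma}$ is $\kappa_r$. For finite $r$, the upper and lower bounds differ by a power of $\log n$.*

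In this range, an observational study with an arbitrarily rough propensity score has the same exponent as a randomised trial. For $\beta\le1$, the next theorem shows that the range is exact.

**Theorem 4.5.** *Let $D$ be finite-dimensional or an MMD, with $\deg(D)=\operatorname{ord}(D)=r<\infty$. Suppose that $\beta\le1$ and $d/\beta-d/\gamma>2r$. If the estimator is told $e$, the minimax exponent is $\kappa_r$. Otherwise it is*
$$\kappa_r'=\frac{2r}{2r+(2r-1)d/\beta+d/\gamma}<\kappa_r.$$

## 5. Validating CoDiTE Estimates

Park et al. name model validation as one of the CATE techniques that should extend to the CoDiTE. Given candidates fitted on other data, the aim is to do nearly as well as the candidate of smallest PEHDE. This asks for more than Theorem 4.1, since a candidate with small PEHDE may be badly wrong on a small set.

**Theorem 5.1.**

1. *Let $D$ be an MMD, and let $\mathcal U,\rho,K,J$ be as in Theorem 4.1 with $r=2$. Some selection $\hat U\in\mathcal U$ satisfies, uniformly over $\mathcal P_\beta$,*
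$$\mathbb E\,\psi(\hat U)\le C(\log n)^C\Big(\min_{u\in\mathcal U}\psi(u)+\rho^2\Big).$$
*If $\beta\ge d/4$ and $|\mathcal U|$ is polynomial in $n$, one can take $\rho=n^{-2\beta/(4\beta+d)}\log n$.*
2. *Let $D$ be any non-Hilbertian IPM, let $1\le C_n=n^{o(1)}$ and let $\kappa>\beta/(2\beta+d)$. For all large $n$, there are two constant candidates $u_0,u_1$ such that no estimator satisfies*
$$\mathbb E\,\psi(\hat U)\le C_n\min\{\psi(u_0),\psi(u_1)\}+n^{-2\kappa}$$
*throughout $\mathcal P_\beta$. This holds even if $e\equiv1/2$.*

The rate in part 1 is the usual nonparametric testing rate (Ingster, 1987). By part 2 and Lemma 4.2, for a non-Hilbertian root-$n$ distance, competing with two constants has the same exponent as estimating the whole CoDiTE.

## 6. Examples

### 6.1 Categorical Outcomes

Suppose that the outcome takes $k\ge2$ real values. Use the $k-1$ differences of distribution functions as coordinates on $\mathbb V$. The Kolmogorov ball is then a cube, and the 1-Wasserstein ball is a cross-polytope.

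Total variation is the maximum of $v(E)$ over the $2^k-2$ non-empty proper sets $E$ of categories. Each $E$ gives a facet, because it is the unique maximiser when $v$ is positive on $E$ and negative elsewhere. Theorems 3.3 and 4.4 give the table below.

| Distance | Order and degree | Minimax PEHDE for $d=4$, $\beta=1$ and a constant effect, up to $n^{o(1)}$ |
|---|---|---|
| Any MMD | $2$ | $n^{-1/2}$ |
| Kolmogorov, $k$ categories | $2(k-1)$ | $n^{-4/11}$ for $k=5$ |
| 1-Wasserstein, $k$ categories | $2^{k-1}$ | $n^{-8/23}$ for $k=5$ |
| Total variation, $k$ categories | $2^k-2$ | $n^{-15/44}$ for $k=5$ |
| Kolmogorov or 1-Wasserstein on $[0,1]$ | $\infty$ | $n^{-1/3}$ |

### 6.2 Continuous Outcomes

The last row holds because $\mathbb V$ contains the $k$-category space for every $k$. For these two distances, the difficulty is present even under the most benign design.

**Theorem 6.1.** *Let $D$ be the Kolmogorov or 1-Wasserstein distance on $[0,1]$. Restrict $\mathcal P_\beta$ to laws with $X$ uniform, $e\equiv1/2$ and $U$ constant. The minimax exponent for estimating this constant is $\beta/(2\beta+d)$.*

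## 7. Discussion & Conclusion

All norms on a finite-dimensional space are equivalent, yet the corresponding CoDiTEs have different minimax exponents. Smoothness of the effect helps to the extent that low-order moments detect the radius of a sphere. MMDs need only two moments, and this property characterises the Hilbertian distances. This gives a statistical reason for the choice made by Park et al.

Four limitations remain.

- For finite $r$, our lower bounds use covariate densities that are bounded above but vanish between cells. We do not determine the exponents when the density must also be bounded below.
- For $\beta>1$ and $d/\beta-d/\gamma>2r$, our upper and lower bounds need not match.
- If order and degree differ, we determine the exponent in (4), but only bracket the exponent over $\mathcal P_{\beta,\gamma}$.
- Algorithm 1 uses $\beta$ and enumerates the candidates. It is not efficient when $\mathcal U$ is a net of a Hölder class.

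## A. Auxiliary Results

### A.1 Separating Polynomials and Votes

The definition of the order gives a separating polynomial, but no margin. Averaging supplies the margin.

**Lemma A.1.** *Let $D$ be finite-dimensional of order $r<\infty$. There are $\theta,c_1>0$ such that, whenever $s\ge0$ and $t-s\ge\varepsilon>0$, some non-zero polynomial $Q$ of degree at most $r$ satisfies*
$$Q(v)\ge c_1\|Q\|_{v,\varepsilon}\ \text{ if }|N(v)-t|\le\theta\varepsilon,\qquad Q(v)\le-c_1\|Q\|_{v,\varepsilon}\ \text{ if }|N(v)-s|\le\theta\varepsilon.$$

*Proof.* Take $\theta<1/(2C)$, with $C$ from Definition 3.1. Map the shells $\{|N-s|\le2\theta\varepsilon\}$ and $\{|N-t|\le2\theta\varepsilon\}$ by $v\mapsto(v^{\otimes j})_{j\le r}$. The convex hulls of the two images are compact, and they are disjoint by the definition of the order. Hence some polynomial $Q_0$ of degree at most $r$ is negative on the first shell and positive on the second.

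Let $Q(v)=\mathbb E\,Q_0(v+\theta\varepsilon\xi)$, with $\xi$ uniform on the unit ball of $N$. At the points $v$ in the statement, the integrand has constant sign. Therefore
$$|Q(v)|=\mathbb E|Q_0(v+\theta\varepsilon\xi)|\ge c\|Q_0\|_{v,\varepsilon}\ge c_1\|Q\|_{v,\varepsilon}.$$
The inequalities use equivalence of norms, and boundedness of the averaging operator, on the space of polynomials of degree at most $r$. Both are applied to $w\mapsto Q_0(v+\varepsilon w)$, so the constants do not depend on $v,\varepsilon,s,t$. ∎

After halving $\theta$, finitely many polynomials serve all $s,t\in[0,1]$ at a given $\varepsilon$. The choice of $Q$ can thus be made measurable.

Let $\Psi(x)\in\mathbb R^p$ list the monomials of degree less than $\beta$. A *stencil* for $x$ consists of at most $p$ treated and at most $p$ control units, with coefficients $|c_i|\le1$, such that $\sum c_i\Psi(X_i)=\Psi(x)$ within each arm. Stencils are always chosen from the covariates and treatments alone. The *contrast* of a stencil is the signed measure with mass $(2Z_i-1)c_i$ at $Y_i$.

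Suppose that $x$ and the stencil lie in a cube of side $h$. By unconfoundedness and Taylor's theorem, applied to each $f\in\mathcal F$,
$$N\big(\mathbb E[\text{contrast}\mid(X_i,Z_i)_i]-\delta(x)\big)\le Ch^\beta.\tag{5}$$
Contrasts of disjoint stencils are conditionally independent.

**Lemma A.2.** *Let units $0,1,\dots,m$ be i.i.d., with any covariate law and with strict overlap. Let $M$ be the largest number of disjoint stencils for $X_0$ among units $1,\dots,m$. For every integer $b\ge1$,*
$$P(M<b)\le\frac{8pb}{\eta(m+1)}.$$

*Proof.* Consider unit $0$ and a batch of $\ell$ other units. Among the vectors $\Psi(X_i)$ of the treated units, choose a basis of their span of maximal volume, breaking ties at random. By Cramer's rule, every treated vector has coefficients in $[-1,1]$ in this basis. By exchangeability, unit $0$ belongs to the basis with probability at most $p/(\ell+1)$.

Let $F$ be the event that no $p$ or fewer treated units of the batch represent $\Psi(X_0)$ with such coefficients. We have shown that $P(F,Z_0=1)\le p/(\ell+1)$. Since $F$ does not involve $Z_0$, overlap gives $P(F)\le p/(\eta(\ell+1))$. The same bound holds for the controls.

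Now form $2b$ batches of size $\ell=\lfloor m/(2b)\rfloor$, so that $\ell+1\ge(m+1)/(2b)$. If $M<b$, more than $b$ batches contain no stencil. Markov's inequality gives the bound. ∎

**Lemma A.3 (Votes).** *Let $D$ be as in Theorem 4.1, and let $u,u',\varepsilon,\tau,S$ be as in Algorithm 1, with $\varepsilon\ge n^{-1/2}$. Take a cell whose side is a sufficiently small multiple of $\varepsilon^{1/\beta}$. Draw $g$ i.i.d. units conditionally on $X$ lying in both $S$ and the cell, where $(\log n)/3\le g\le\varepsilon^{-2}\log n$. Put $\sigma=(\log n)/\sqrt g\ge\varepsilon$.*

*There is a statistic $T\in[-1,1]$ such that, for a constant $\theta>0$,*
$$\mathbb ET\ge c(\varepsilon/\sigma)^r\quad\text{if }\|U-u'\|_\infty\le\theta\varepsilon.\tag{6}$$
*For an MMD, put $\mu=\varepsilon\tau/(\sigma(\tau+\sigma))\ge\frac12(\varepsilon/\sigma)^2$. Then, with no condition on $U$,*
$$\mathbb ET\ge\mu\big(c-C\varepsilon^{-2}\,\mathbb E(U-u')^2(X)\big),\tag{7}$$
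*where $X$ has the law of a unit's covariates. Both statements also hold with $(-T,u)$ in place of $(T,u')$.*

*Proof.* Let $x$ be the covariate of the first unit, and write $\delta=\delta(x)$. By Lemma A.2, with probability at least $1/2$ the other units contain $\lfloor\eta g/(16p)\rfloor$ disjoint stencils for $x$. If they do not, set $T=0$.

Otherwise, form $r+1$ equally large disjoint collections of at least $cg$ stencils, and let $V_0,\dots,V_r$ be their average contrasts. Condition on all covariates and treatments. The $V_j$ are independent and bounded. By (5), $|\mathbb EV_j-\delta|\le\vartheta\varepsilon$, where we can make the constant $\vartheta$ as small as we wish through the cell size.

By the bounded differences inequality, all $|V_j-\delta|\le\sigma$ except with probability $Ce^{-c\log^2n}$. The ratios below are bounded by a power of $n$, and the means that we claim exceed a negative power of $n$. The exceptional event is therefore negligible in all expectations. We treat $(T,u')$; the argument for $(-T,u)$ is the same.

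*Finite-dimensional case.* Take $Q$ from Lemma A.1 with $s=u(x)$ and $t=u'(x)$. Let $T$ be
$$Q[V_1,\dots,V_r]\,/\,\|Q\|_{V_0,2\sigma},$$
clipped to $[-1,1]$. By (2), clipping occurs only on the exceptional event. By (2) and Lemma A.1, the numerator has mean at least $(c_1-\vartheta)\|Q\|_{\delta,\varepsilon}$. The denominator is independent of the numerator. When $|V_0-\delta|\le\sigma$, it is at most
$$\|Q\|_{\delta,3\sigma}\le(3\sigma/\varepsilon)^r\|Q\|_{\delta,\varepsilon}.$$
This proves (6).

*MMD case.* Put $m=(u(x)+u'(x))/2\in[\tau/4,\tau]$ and $\zeta=U(x)-u'(x)$. Let $T$ be
$$\frac{\langle V_1,V_2\rangle-m^2}{7\sigma(\tau+\sigma)},$$
clipped to $[-1,1]$. The numerator has mean $U(x)^2-m^2+O(\vartheta\varepsilon(U(x)+\varepsilon))$. If $|\zeta|\le\sigma$, then $|U(x)-m|\le2\sigma$ and $U(x)\le\tau+\sigma$, so clipping again occurs only on the exceptional event. There are three cases.

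- If $|\zeta|\le\varepsilon/4$, the numerator has mean at least $\varepsilon\tau/32$, so $\mathbb ET\ge c\mu$.
- If $\varepsilon/4<|\zeta|\le\sigma$, its mean is $O(|\zeta|(\tau+|\zeta|))=O(\tau\zeta^2/\varepsilon)$, so $|\mathbb ET|\le C\mu\zeta^2/\varepsilon^2$.
- If $|\zeta|>\sigma$, then $|T|\le1\le2\mu\zeta^2/\varepsilon^2$.

In every case the conditional mean is at least $\mu(c-C\zeta^2/\varepsilon^2)$. Averaging over covariates and treatments gives (7), and (6) follows for small $\theta$. ∎

### A.2 Moment Matching

**Lemma A.4.** *Let $\mathcal Q$ be a finite-dimensional space of continuous functions that contains the constants. Suppose that no non-zero member vanishes on a set $\Sigma$. Then there are $p_1,\dots,p_m\in\Sigma$ with the following property. For all $p_i'$ sufficiently close to $p_i$, some probability measure on $\{p_i'\}$ agrees on $\mathcal Q$ with the uniform measure on $\{p_i\}$.*

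*In particular, if $\deg(D)\ge r$, there are $A,B$ matching to order $r-1$ with $N(A)\equiv1$ and $N(B)\equiv t>1$.*

*Proof.* Choose the $p_i$ so that evaluations at them form a basis of the dual of $\mathcal Q$. Evaluations at the $p_i'$ still form a basis. In this basis, the uniform measure on $\{p_i\}$ has coefficients close to $1/m$. They are therefore positive, and they sum to one because $1\in\mathcal Q$.

For the last claim, choose $W$ with $\deg(W)\ge r$. Let $\mathcal Q$ be the polynomials of degree less than $r$ on $W$, let $\Sigma$ be the unit sphere, and put $p_i'=tp_i$. ∎

**Lemma A.5.** *Let $A,B$ be finitely supported in a Euclidean ball of radius $b$ about the origin, and let them match to order $r-1$. Suppose that $A$ has an atom of mass at least $p_0$. Let $P_A,P_B$ be the corresponding mixtures of Poisson processes with intensities $(1+\langle G(o),\xi\rangle)\Lambda(do)$, where $|\langle G,\xi\rangle|\le1/2$ on both supports. If $I=b^2\int|G|^2d\Lambda\le1$, then*
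$$\chi^2(P_B\|P_A)\le4e^8I^r/p_0.$$

*Proof.* Let $\xi_0$ be the atom, and take likelihood ratios $L_\xi$ and expectations $\mathbb E_0$ relative to it. Then $\mathbb E_0L_\xi L_{\xi'}=\exp\Gamma(\xi-\xi_0,\xi'-\xi_0)$, where
$$\Gamma(v,v')=\int\frac{\langle G,v\rangle\langle G,v'\rangle}{1+\langle G,\xi_0\rangle}\,d\Lambda.$$
The exponent is at most $8I$ in absolute value. Let $L_A,L_B$ be the likelihood ratios of the mixtures. Expand the exponential in $\mathbb E_0(L_A-L_B)^2$. Terms of degree less than $r$ cancel by moment matching, so this expectation is at most $4\sum_{j\ge r}(8I)^j/j!\le4e^8I^r$. Finally, $L_A\ge p_0$. ∎

**Lemma A.6.** *Fix a finite-dimensional $W\subseteq\mathbb V$ and $p_0>0$. Let $A,B\in W$ match to order $r-1$, with $N(A),N(B)\le b$, and let $A$ have an atom of mass at least $p_0$. Let $s,t\in[0,b]$ and $a=c_0n^{-\kappa_r}/b$, where $c_0$ is a small constant that may also depend on $W$ and $p_0$.*

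*There is a prior on pairs $(P,u)\in\mathcal P_\beta\times\mathcal U_\gamma$, with $e\equiv1/2$ and a common $P_X$, such that:*

- *at every support point $x$, the pair $(U(x),u(x))$ is distributed as an equal mixture of $a(N(A),s)$ and $a(N(B),t)$;*
- *every estimator has Bayes risk $\mathbb E\|\hat U-u\|_2^2\ge a^2(s-t)^2/20$.*

*Proof.* Put $\rho=n^{-\kappa_r}$, $m_1=\lceil\rho^{-1/\gamma}\rceil$ and $m_2=\lceil\rho^{-1/\beta}/m_1\rceil$. The *core* of a cube is the concentric cube with half its side. Divide $[0,1]^d$ into $J=m_1^d$ blocks, and divide the core of each block into $m_2^d$ cells. There are $K\asymp\rho^{-d/\beta}$ cells in all. Let $P_X$ be uniform on the cores of the cells. For each block $j$ and cell $i$, let $\bar\chi_j$ and $\chi_i$ be rescalings of a fixed smooth $[0,1]$-valued bump, supported in that cube and equal to one on its core.

Lift $W$ linearly to signed measures of mass zero on a finite set of outcomes. Let $P_*$ be uniform on that set. Draw independent fair bits $\omega_j$. For each cell $i$ in block $j$, draw $\xi_i$ independently, as $A$ if $\omega_j=0$ and as $B$ otherwise. Set
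$$P_{Y_0|X=x}=P_*,\qquad P_{Y_1|X=x}=P_*+a\sum_i\chi_i(x)\xi_i,\qquad u=as+a(t-s)\sum_j\omega_j\bar\chi_j.$$
If $\gamma=\infty$, there is one block and we take $\bar\chi_1\equiv1$. For small $c_0$, we have $P\in\mathcal P_\beta$ and $u\in\mathcal U_\gamma$. The first property is immediate.

Give the statistician a Poisson number of observations, with mean $2n$. Given the bits, the data in different cells are then independent. Lemma A.5 applies to each cell with $I\le Cc_0^2n\rho^2/K$. By (1),
$$(K/J)(n\rho^2/K)^r\asymp1.$$
In particular $I\le1$ for small $c_0$. The quantity $1+\chi^2$ is multiplicative over the $K/J$ cells of a block. So for small $c_0$, the two laws of a block's data are within total variation distance $1/2$.

The other blocks are independent of $\omega_j$, so every guess of $\omega_j$ is wrong with probability at least $1/4$. Guess according to whether $\hat U$ is closer to $as$ or to $at$ in $L^2$ on the block. A wrong guess costs at least $a^2(s-t)^2/(4J)$. Hence the Bayes risk is at least $a^2(s-t)^2/16$.

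Finally, take an estimator for sample size $n$, clip it to the interval between $as$ and $at$, and apply it to the first $n$ observations. These exist except with probability $e^{-cn}$, which gives the stated bound. ∎

## B. Proofs

### Proof of Theorem 3.3

*Part 1.* Suppose that $q_0+q_1+q_2\ne0$ vanishes on the unit sphere of $W$, with $q_j$ homogeneous of degree $j$. Symmetry of the sphere gives $q_1=0$, and homogeneity gives $q_2=-q_0N^2$. Thus $q_0\ne0$ and $N^2$ is a quadratic form on $W$. In particular, $\deg(W)\ge2$ always holds.

If $\deg(D)\ge r$, the pair in Lemma A.4 violates Definition 3.1 with $w=0$ at every order below $r$. Hence $\operatorname{ord}(D)\ge r$.

*Part 2.* We use a logarithmic derivative, as in the barrier method of Marcus et al. (2015). For real $z>N(v)$, we have $P(z,v)>0$ and
$$\frac{\partial_zP(z,v)}{P(z,v)}=\sum_j\operatorname{Re}\frac1{z-\lambda_j},$$
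where the $\lambda_j$ are the roots. Each term lies in $(0,1/(z-N(v))]$, and one term attains the upper bound. Therefore
$$\frac1{z-N(v)}\le\frac{\partial_zP(z,v)}{P(z,v)}\le\frac r{z-N(v)}.$$
Let $A,B,s,t,w$ be as in Definition 3.1, with $w>0$, and suppose that $t-s>3rw$. Put $z=t+2w$ and $Q=P(z,\cdot)-3w\,\partial_zP(z,\cdot)$. Since $0<z-N(B)\le3w$, we have $Q(B)\le0$. Since $z-N(A)>3rw$, we have $Q(A)>0$. This contradicts moment matching. Hence $|s-t|\le3rw$, and the case $w=0$ follows by a limit.

*Part 3.* Write $N=\max_{j\le r}\ell_j$, with one linear form for each facet. Part 2 applies to $P=\prod_j(z-\ell_j(v))$. A polynomial that vanishes on the sphere vanishes on each of the $r$ facet hyperplanes. It is therefore divisible by $\prod_j(1-\ell_j)$, and so $\deg(D)\ge r$.

*Part 4.* If $\deg(D)=2$, the proof of part 1 shows that $N$ satisfies the parallelogram law. Conversely, if $D$ is Hilbertian, apply part 2 to $z^2-N(v)^2$. ∎

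### Proof of Theorem 4.1

By (3), $\rho\ge n^{-1/2}$. We may assume $\tilde\rho\le1$, since otherwise the bound is trivial.

*Size of the groups.* For $\rho\le\varepsilon\le1$, we have
$$K_\varepsilon\varepsilon^2\le C\max\{1,K\rho^2\}\le Cn\rho^2.$$
Every contest therefore has $n_S\ge K_\varepsilon\log n$, so $g$ lies in the range of Lemma A.3. This is the only use of $K\le n$.

*One contest.* Condition on which units lie in $S$ and on their cells. The votes are then independent, and their number is $n_G\ge n_S/g-K_\varepsilon\ge n_S/(2g)$. Also $g\varepsilon^2\ge c\min\{n\rho^2/K,1\}$. By (3),
$$n_G\Big(\frac\varepsilon\sigma\Big)^{2r}\ge\frac{n_S\varepsilon^2(g\varepsilon^2)^{r-1}}{2(\log n)^{2r}}\ge c(\log n)^2\,n\rho^2\min\Big\{\frac{n\rho^2}K,1\Big\}^{r-1}\ge cJ\log^2n.\tag{8}$$

Let $u^*$ attain $\Delta=\min_u\|U-u\|_\infty$, and put $\varepsilon_0=\max\{\tilde\rho,\Delta/\theta\}$. By (6), (8) and Hoeffding's inequality, $u^*$ loses a given contest at a level $\varepsilon\ge\varepsilon_0$ with probability at most $e^{-cJ\log^2n}$.

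*All contests.* At most $Ce^J\log^2n$ sets $S$ involve $u^*$. With probability at least $1-1/n$, the score of $u^*$ is therefore less than $\varepsilon_0$. The same is then true of $\hat U$. Since every contest has a loser, no contest between $u^*$ and $\hat U$ was held at a level $\varepsilon\ge\varepsilon_0$.

For a fixed $S$ and $\Theta\ge\tilde\rho^2$, the Chernoff bound gives
$$P(n_S\varepsilon^2\le n\Theta)\le e^{-n\tilde\rho^2/4}\quad\text{whenever }P_X(S)\varepsilon^2>2\Theta.\tag{9}$$
Apply this with $\Theta=\tilde\rho^2$ to all sets involving $u^*$, noting that $n\tilde\rho^2\ge J\log^2n$. With probability at least $1-2/n$, every set formed from $u^*$ and $\hat U$ with $\varepsilon\ge\varepsilon_0$ has $P_X(S)\varepsilon^2\le2\tilde\rho^2$.

These $O(\log^2n)$ sets cover $\{|\hat U-u^*|\ge2\varepsilon_0\}$. Hence
$$\|\hat U-u^*\|_2^2\le4\varepsilon_0^2+C\tilde\rho^2\log^2n.$$
The exceptional event contributes at most $2/n\le2\rho^2$ to the risk. The triangle inequality completes the proof. ∎

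### Proof of Lemma 4.2

Use cells of side $h\asymp n^{-1/(2\beta+d)}$. At $x$, average the contrasts of a largest collection of disjoint stencils from the cell of $x$, and let $M(x)$ be their number. Let $\hat U(x)$ be the norm $N$ of this average, truncated at one. Set $\hat U(x)=0$ if $M(x)=0$.

By (5), symmetrisation and the root-$n$ property, the conditional mean squared error at $x$ is at most $Ch^{2\beta}+C/(M(x)+1)$. Let $X$ be an independent test point. Given its cell and the number $m$ of sample units there, Lemma A.2 yields
$$\mathbb E\frac1{M(X)+1}=\sum_{b\ge1}\frac{P(M(X)<b)}{b(b+1)}\le\frac{C\log n}{m+1}.$$
For a cell of probability $\pi$, we have $\mathbb E(m+1)^{-1}\le1/(n\pi)$. Summing over cells bounds the risk by $Ch^{2\beta}+C(\log n)/(nh^d)$. ∎

### Proof of Theorem 4.3

For part 1, apply Lemma A.6 to the pair from Lemma A.4, with $s=1$. Then $U=u$ almost everywhere, so the prior is supported on $\mathcal P_{\beta,\gamma}$.

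For part 2, Definition 3.1 fails at order $r-1$. It therefore supplies $A,B$ matching to that order, and $s,t,w$ as in the definition, with $(s-t)^2>80(C_0+1)w^2$. Under the prior of Lemma A.6, $\|U-u\|_\infty\le aw$. By (4),
$$a^2(s-t)^2/20\le\mathbb E\|\hat U-u\|_2^2\le2(C_0+1)a^2w^2+2t_n.$$
Thus $t_n\ge a^2(s-t)^2/80$. ∎

### Proof of Theorem 4.4

Suppose first that $r<\infty$. Put $\rho=n^{-\kappa_r}\log n$, and let $\mathcal U$ be a $\rho$-net of $\mathcal U_\gamma$ in the uniform norm. We can take $J\le C(\rho^{-d/\gamma}+\log n)$ (Kolmogorov and Tikhomirov, 1959).

The second condition in (3) follows from (1) and $\gamma\ge\beta$. The first follows from $\kappa_rd/\beta\le1$, which is equivalent to $d/\beta-d/\gamma\le2r$. Theorems 4.1 and 4.3 now give all the claims.

If $r=\infty$, use Lemma 4.2, and apply Theorem 4.3 with arbitrarily large integers. ∎

### Proof of Theorem 4.5

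*Upper bounds.* Put $q=r$ if $e$ is known and $q=2r$ otherwise. In both cases the claimed exponent is
$$\kappa=\frac q{2r+(q-1)d/\beta+d/\gamma}\le\kappa_r.$$
Take $\rho=n^{-\kappa}\log n$ and a net as in the previous proof. The second condition in (3) holds, and so does $K^{1-q}n^q\rho^{2r}\ge J$. Contests with $n_S\ge K_\varepsilon\log n$ are run and analysed as before.

In the remaining contests, use groups of size $q$, and let $x$ be the covariate of a group's first unit.

- If $e$ is known, put $V_j=\phi(Y_j)\{Z_j/e(X_j)-(1-Z_j)/(1-e(X_j))\}$ for $j\le r$.
- If $e$ is unknown, vote zero unless the first $r$ units are treated and the last $r$ are controls. This event has conditional probability at least $\eta^{2r}$. On it, put $V_j=\phi(Y_j)-\phi(Y_{r+j})$.

The $V_j$ are bounded and conditionally independent. Since $\beta\le1$, their conditional means lie within $\vartheta\varepsilon$ of $\delta(x)$. Vote $Q[V_1,\dots,V_r]/(C\|Q\|_{0,1})$, with $Q$ from Lemma A.1 and $C$ large enough to keep the vote in $[-1,1]$. For an MMD, vote $(\langle V_1,V_2\rangle-m^2)/C$, with $m$ as in Lemma A.3.

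We have $\|Q\|_{0,1}\le C\varepsilon^{-r}\|Q\|_{\delta(x),\varepsilon}$. As in Lemma A.3, the mean vote therefore favours a candidate within $\theta\varepsilon$ of $U$ by at least $c\varepsilon^r$.

It remains to count the groups. Condition on $n_S$, and put $n'=\min\{n_S,K_\varepsilon\}\ge n_S/\log n$. For the purpose of counting, split the cells at random into at most $2K_\varepsilon$ bins, with conditional probabilities $\pi_i\le1/K_\varepsilon$. In a Poisson sample of mean $n'/2$, the bins receive at least $q$ units independently, with probabilities at least $c(n'\pi_i)^q$. Put $H=K_\varepsilon(n'/K_\varepsilon)^q\le n'$. Jensen's inequality and Chernoff bounds show that there are at least $cH$ groups, except with probability $2e^{-cH}$.

Finally,
$$H\varepsilon^{2r}\ge c(\log n)^2(n\rho^2)^q\,\varepsilon^{(q-1)d/\beta-2q+2r}\ge cJ\log^2n.$$
Here the exponent of $\varepsilon$ is non-negative because $d/\beta>2r$, so we may replace $\varepsilon$ by $\rho$. This inequality takes the place of (8). The rest of the proof of Theorem 4.1 is unchanged.

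*Lower bounds.* Theorem 4.3 covers known $e$. For unknown $e$, use the blocks and cells of Lemma A.6, with $\rho=n^{-\kappa_r'}$ and $a=c_0\rho$. The assumption $d/\beta-d/\gamma>2r$ makes $\nu=n/K$ polynomially small. Fix an integer $R\ge r$ with $\nu^{R+1}\le(\nu a)^{2r}$ for large $n$. Fix $W$ with $\deg(W)\ge r$, and a set $\mathcal G\subset[1,2]$ of $R+1$ points.

A cell will have a parameter $(\lambda_0,\lambda_1,v_0,v_1)\in\mathcal G^2\times W^2$. Let $\mathcal Q$ consist of the functions
$$\sum_{i,j=0}^R\lambda_0^i\lambda_1^j\,m_{ij}(v_0,v_1),$$
where the polynomials $m_{ij}$ are restricted as follows.

- If $\min(i,j)<r$, then $m_{ij}$ has degree at most $i$ in $v_0$ and at most $j$ in $v_1$.
- Otherwise, $m_{ij}$ has total degree less than $r$.

Suppose that such a function vanishes whenever $N(v_1-v_0)=1$. By interpolation on $\mathcal G^2$, so does each $m_{ij}$. Each $m_{ij}$ has degree less than $r$ in one of its two arguments. Fixing the other argument shows that $m_{ij}=0$, because $\deg(W)\ge r$.

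Apply Lemma A.4, dilating $(v_0,v_1)$ by some $t>1$. We obtain two finitely supported priors that agree on $\mathcal Q$, with $N(v_1-v_0)$ equal to $1$ and to $t$ respectively. They have the same $\lambda$-marginal. Reweight both by $e^{\nu(\lambda_0+\lambda_1)}$; the two normalising constants are equal.

On the core of the cell, let arm $z$ be a Poisson process with total intensity $\nu\lambda_z$, uniform covariates and outcome law $P_*+av_z$. Extend the outcome laws by bumps as before. The propensity score lies in $[1/3,2/3]$, and the total intensity is at least $2n$. After normalisation, each core has probability at least $1/(2K)$.

Take likelihoods relative to $\lambda_0=\lambda_1=1$ and $v_0=v_1=0$. Up to a common constant in $[e^{-2\nu},1]$, the mixture likelihood of $i$ controls and $j$ treated units is the expectation, under the original prior, of
$$\lambda_0^i\lambda_1^j\prod_{\text{controls}}\Big(1+\frac{av_0(y)}{P_*(y)}\Big)\prod_{\text{treated}}\Big(1+\frac{av_1(y)}{P_*(y)}\Big).$$
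This quantity lies between $2^{-i-j}$ and $3^{i+j}$. For $i,j\le R$, the two expectations are equal if $\min(i,j)<r$, and they differ by $O(a^r)$ otherwise. The reference probability of the counts $(i,j)$ is at most $\nu^{i+j}/(i!j!)$. The $\chi^2$ divergence for one cell is therefore at most
$$C(\nu a)^{2r}+C\nu^{R+1}\le2C(\nu a)^{2r}.$$
By the definition of $\kappa_r'$, we have $(K/J)(\nu\rho)^{2r}\asymp1$. The block argument of Lemma A.6 now gives a risk of at least $c\rho^2$. ∎

### Proof of Theorem 5.1

*Part 1.* Run Algorithm 1, but score a candidate by the largest value of $n_S\varepsilon^2/n$ among the contests it lost. Let $u^*$ minimise $\psi$ over $\mathcal U$, and consider a set $S$ involving $u^*$.

For $x\in S$, let $w(x)$ be the conditional mean of $(U-u^*)^2$ on the intersection of $S$ with the cell of $x$. Put $w=0$ outside $S$. Then $0\le w\le1$ and $\mathbb Ew(X)\le\psi(u^*)$. By Bernstein's inequality,
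$$\sum_iw(X_i)\le2n\psi(u^*)+n\tilde\rho^2$$
except with probability $e^{-cn\tilde\rho^2}$.

The function $w$ is constant on each group, and $gn_G\ge n_S/2$. By (7), the conditional mean of the total vote in favour of $u^*$ is therefore at least
$$\mu n_G\Big(c-\frac{Cn(\psi(u^*)+\tilde\rho^2)}{n_S\varepsilon^2}\Big).$$
Put $\Theta=C'(\psi(u^*)+\tilde\rho^2)$, with $C'$ large. By (8), Hoeffding's inequality and a union bound, $u^*$ has score at most $\Theta$ with probability at least $1-1/n$. So does $\hat U$.

On this event, every set formed from $u^*$ and $\hat U$ has $n_S\varepsilon^2\le n\Theta$. Applying (9) as before gives $\|\hat U-u^*\|_2^2\le C\Theta\log^2n$ with probability at least $1-2/n$. This proves the oracle inequality. The stated choice of $\rho$ satisfies (3) with $J=O(\log n)$.

*Part 2.* By Theorem 3.3, $\deg(D)\ge3$. Lemma A.4 gives laws $\pi_0,\pi_1$ on a finite-dimensional space $W$ that match to order two and lie on spheres of radii $s=1$ and $t>1$. Take $\gamma=\infty$, and fix $r\ge3$ with $\kappa_r<\kappa$.

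We match the higher moments by adding a little distant mass. Fix a finite set $E\subset W$ whose evaluations form a basis of the dual of the polynomials of degree less than $r$. For $b\ge1$, let $\omega_b$ be the signed measure on $bE$ that agrees with $\pi_1-\pi_0$ on these polynomials. After rescaling to $E$, its moments of orders $0,1,2$ vanish, and its other moments of order less than $r$ are $O(b^{-3})$. Hence its positive and negative parts have a common mass $m_b=O(b^{-3})$.

Let $A$ and $B$ have the laws
$$\frac{\pi_0+\omega_b^+}{1+m_b}\qquad\text{and}\qquad\frac{\pi_1+\omega_b^-}{1+m_b}.$$
They match to order $r-1$ and have norms $O(b)$. The law of $A$ has an atom whose mass is bounded below uniformly in $b$. Moreover,
$$\mathbb E(N(A)-s)^2+\mathbb E(N(B)-t)^2\le C/b.$$

Apply Lemma A.6, so that $a\asymp n^{-\kappa_r}/b$, and take $u_0\equiv as$ and $u_1\equiv at$. Under the prior, $\mathbb E\psi(u)\le Ca^2/b$. The inequality in the theorem would imply
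$$ca^2\le\mathbb E\|\hat U-u\|_2^2\le2(C_n+1)Ca^2/b+2n^{-2\kappa}.$$
Take $b$ to be a large multiple of $C_n$. Then $n^{-2\kappa}\ge cC_n^{-2}n^{-2\kappa_r}$, which is false for large $n$. ∎

### Proof of Theorem 6.1

For the upper bound, integrate the estimator of Lemma 4.2 over the cube.

For the lower bound, fix $r$. Take a finite outcome grid whose space has degree at least $r$, and take $A,B$ on it from Lemma A.4. Choose the grid short enough that $2^d$ translates of it lie in disjoint subintervals of $[0,1]$. Index the translates by $\{0,1\}^d$, and let $P_*$ be uniform on their union.

Let $\chi$ be smooth, $[0,1]$-valued and supported in $(-1,1)^d$. Put $\chi_i(x)=\chi(x/h-i)$ for $i\in\mathbb Z^d$. Choose $\chi$ so that $\sum_i\chi_i\equiv1$ in the Wasserstein case, and $\max_i\chi_i\equiv1$ in the Kolmogorov case.

Draw the $\xi_i$ independently, either all as $A$ or all as $B$. Place $\xi_i$ on the translate indexed by $i\bmod2$, and set
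$$P_{Y_0|X=x}=P_*,\qquad P_{Y_1|X=x}=P_*+a\sum_i\chi_i(x)\xi_i,\qquad a=c_0h^\beta.$$
At each $x$, at most one index of each parity is active. The distribution functions of the active $\xi_i$ therefore have disjoint supports. The Wasserstein norm adds their contributions, and the Kolmogorov norm takes their maximum. In either case $U\equiv a$ under the first prior and $U\equiv at$ under the second.

After Poissonisation, $\xi_i$ affects only the treated observations with $\chi_i(X)>0$ and $Y$ in its translate. These regions are disjoint for different $i$, so their data are independent. Lemma A.5 applies to each of the $O(h^{-d})$ regions with $I\le Cna^2h^d$.

Take $h^\beta=n^{-\kappa_r}$, with $\gamma=\infty$ in (1). Then $h^{-d}(nh^{2\beta+d})^r=1$. For small $c_0$, the two mixtures are within total variation distance $1/2$. As in Lemma A.6, the risk is at least $cn^{-2\kappa_r}$. Since $r$ is arbitrary, the minimax exponent is $\kappa_\infty=\beta/(2\beta+d)$. ∎
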